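# Missing Classes Determine the Worst-Case Rate of OAC³ with Regular Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Class probabilities from a classifier ensemble can be refined with a similarity matrix from a cluster ensemble. The algorithm OAC³ of Acharya, Hruschka, Ghosh and Acharyya does this by alternating minimization of a sum of Bregman divergences. Its authors state a linear rate for three divergences and leave the other jointly convex ones open. This paper determines how far that rate extends for *regular* divergences on the probability simplex. These are the jointly convex divergences generated by entropy terms, including one for each class, plus a $C^3$ function.

Suppose that the similarity graph is connected and that $m$ classes receive no probability from the classifiers. If $m=0$, convergence is linear. If $m=1$, the iterates converge as $O(1/t)$ and the objective as $O(1/t^2)$. If $m\ge2$, the iterates can converge arbitrarily slowly, and the general $o(1/t)$ bound on the objective cannot be improved by any factor tending to zero. The last two statements are sharp on *every* such input whose classifier outputs are not all equal, for a suitable divergence that meets all the assumptions of the original paper.

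## 1. Introduction

When a classifier is applied to newly acquired data, its predictions can often be improved by asking similar instances to agree. OAC³ [Acharya et al. 2012] imposes this agreement through a Bregman divergence, which the user may adapt to the application. Each pass is cheap, so the cost of the method depends on how many passes it needs.

Acharya et al. analyze convergence under six assumptions on the divergence, chiefly joint convexity. They state a q-linear rate for the squared loss, the KL divergence and the generalized I-divergence, and their Section 5.4 leaves the remaining divergences open. A linear rate looks plausible in general, since every pass pulls every instance a fixed fraction of the way toward its classifier output.

This paper shows that the extension is false and locates where it fails. Call a class *missing* if the classifiers give it probability zero throughout a connected component of the similarity graph. This happens, for instance, when hard classifiers predict only a few of the available labels on a well separated group of instances. For any connected input whose classifier outputs are not all equal, the worst case over regular divergences (Definition 3.1) is as follows.

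| Missing classes | Distance to the limit | Excess objective |
|---|---|---|
| none | geometric decay | geometric decay |
| one | $\Theta(1/t)$ | $\Theta(1/t^2)$ |
| two or more | arbitrarily slow | $o(1/t)$, and no better |

The dependence on the input enters only through the constants and the number of missing classes. For regular divergences that treat all classes alike, the worst case over all inputs is exactly the middle row.

Section 2 reviews related work and Section 3 states the results. Section 4 treats convergence, Section 5 gives the upper bounds, and Section 6 constructs the slow examples. Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The probability simplex in $\mathbb R^k$ is $\Delta$, its relative interior is $\Delta^\circ$, and its center is $u$. Its tangent space is $T=\{v:\sum_cv_c=0\}$. Gradients and Hessians are taken along $T$. The Bregman divergence of $f$ is $d_f(p,q)=f(p)-f(q)-\langle\nabla f(q),p-q\rangle$. We write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, with $\mathrm{kl}(0,b)=b$ and $\mathrm{kl}(a,0)=\infty$ for $a>0$. The positive constants $C$ and $\kappa$, and all implied constants, may depend on the input and the divergence but not on $t$.

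## 2. Related Work

OAC³ is closely related to measure propagation [Subramanya and Bilmes 2011], which uses the KL divergence. Both are analyzed through the five-point property of Csiszár and Tusnády [1984]. Bauschke et al. [2006] study the convergence of alternating minimization with a jointly convex Bregman coupling, without rates. Léger and Aubin-Frankowski [2023, Theorem 2.3] show that the five-point property gives an $O(1/t)$ bound on the objective, and that a stronger property gives a linear rate. Our convergence lemma, including its $o(1/t)$ bound, is this standard argument and is not new.

Slow convergence is known for other methods. Nakagawa et al. [2021] find $1/t$ behavior of the Arimoto–Blahut algorithm at degenerate boundary solutions. Azizian et al. [2022] relate the rates of Bregman proximal methods to boundary geometry, and De Marchi et al. [2026] give tight bounds for proximal mirror descent with logarithmic barriers. For convex gradient flows, Siegel and Wojtowytsch [2023] show that the objective can come arbitrarily close to $1/t$ along a subsequence. Our examples share the familiar mechanisms of a degenerate boundary solution and a very flat minimum. The difficulty is that the objective of OAC³ cannot be chosen freely, since one jointly convex divergence defines every term and both updates. We show that this restriction rules out a flat minimum unless two classes are missing.

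Joint convexity is characterized by concavity of the inverse Hessian of the generator [Bauschke and Borwein 2001]. We use the equivalent convexity of $(p,v)\mapsto\langle v,\nabla^2\phi(p)v\rangle$, known from the theory of $\phi$-entropies [Chafaï 2006; Chen and Tropp 2014].

The closest work is Section 5 of Acharya et al. [2012]. Following Bezdek and Hathaway [2003], it reduces the linear rate to positive definiteness of a Hessian. Its Appendix B evaluates that quadratic form at only one vector, so we do not rely on its conclusion. Lemma 5.2 proves positive definiteness for all regular divergences when no class is missing. To our knowledge, no sublinear example for OAC³ has been published.

## 3. Description of the Problem and Results

### 3.1 Optimization Algorithm

An input consists of classifier outputs $\pi_1,\dots,\pi_n\in\Delta$, a symmetric similarity matrix $S$ with entries in $[0,1]$, and parameters $\alpha,\lambda>0$. Put
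$$W=\alpha S+\lambda I,\qquad w_i=\sum_jw_{ij},\qquad P_{ij}=w_{ij}/w_i .$$
Each instance has a left copy $l_i\in\Delta$ and a right copy $r_i\in\Delta$. With $y=(l,r)$, the objective is
$$J(y)=J_\phi(y)=\sum_jd_\phi(\pi_j,r_j)+\sum_{i,j}w_{ij}\,d_\phi(l_i,r_j).\tag{1}$$
Starting from $l_i^0=u$, OAC³ minimizes over the two blocks in turn:
$$r_j^{t+1}=\frac{\pi_j+\sum_iw_{ij}l_i^t}{1+w_j},\qquad \nabla\phi(l_i^{t+1})=\sum_jP_{ij}\nabla\phi(r_j^{t+1}).\tag{2}$$
Taking gradients along $T$ accounts for the Lagrange multiplier that keeps $l_i$ on the simplex.

The algorithm runs independently on the components of the graph $\{ij:w_{ij}>0\}$, so we consider *connected* inputs. Let $\bar\pi=\frac1n\sum_j\pi_j$. A class $c$ is *missing* if $\bar\pi_c=0$ and *voted* otherwise. The number of missing classes is $m$. If $m\ge1$, we number the classes so that class $k$ is missing.

**Definition 3.1.** A generator $\phi$, and its divergence, are *regular* if $d_\phi$ is jointly convex on $\Delta^\circ\times\Delta^\circ$ and
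$$\phi(p)=\sum_{h\in\mathcal H}h(p)\log h(p)+\phi_0(p).\tag{3}$$
Here $\phi_0$ is $C^3$ near $\Delta$, and $\mathcal H$ is a finite family of nonzero linear forms with nonnegative coefficients that contains a positive multiple of each coordinate.

Examples are the KL divergence, its class-weighted versions, and the logistic loss summed over classes. Any Mahalanobis distance may be added to these. A regular divergence extends to $\Delta\times\Delta$ by
$$d_\phi(p,q)=\sum_{h\in\mathcal H}\mathrm{kl}(h(p),h(q))+d_{\phi_0}(p,q).\tag{4}$$

The assumptions of Acharya et al. on $d_\phi$ are:

- (a) strict convexity in each argument;
- (b) joint convexity;
- (c) bounded level sets in the second argument;
- (d) lower semicontinuity;
- (e) $d_\phi(p^t,q^t)\to0$ implies $p^t-q^t\to0$;
- (f) $q^t\to p$ implies $d_\phi(p,q^t)\to0$.

### 3.2 Main Results

For a regular generator, the iterates $y^t=(l^t,r^t)$ converge to a minimizer $y^*$ (Lemma 4.2). Write
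$$\mathrm{err}_t=|y^t-y^*|,\qquad \mathrm{gap}_t=J(y^t)-J(y^*).$$

**Theorem 3.2 (Upper bounds).** *For every regular generator and every connected input, $\mathrm{gap}_t=o(1/t)$. Moreover:*

1. *If $m=0$, the iterates converge q-linearly in a suitable norm.*
2. *If $m=1$, then $\mathrm{err}_t=O(1/t)$ and $\mathrm{gap}_t=O(1/t^2)$.*

*These bounds hold for any initial left copies in $\Delta^\circ$.*

**Theorem 3.3 (Lower bounds).** *Fix any connected input whose $\pi_j$ are not all equal.*

1. *If $m=1$, some regular generator gives $\mathrm{err}_t=\Theta(1/t)$ and $\mathrm{gap}_t=\Theta(1/t^2)$.*
2. *If $m\ge2$, then for every positive sequence $\varepsilon_t\to0$, some regular generator gives*
$$\mathrm{err}_t\ge\varepsilon_t\ \text{ for all large }t,\qquad \mathrm{gap}_t\ge\varepsilon_t/t\ \text{ for infinitely many }t.$$
3. *If $m\ge2$, then for every integer $M\ge1$, some regular generator with polynomial $\phi_0$ gives $\mathrm{err}_t=\Omega(t^{-1/M})$ and $\mathrm{gap}_t=\Omega(t^{-1-1/M})$.*

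*In each case $\phi_0$ is $C^\infty$, the minimizer is unique, and (a)–(f) hold. In particular, $d_\phi(p,\cdot)$ is strictly convex on $\Delta^\circ$ even when $p$ is a hard label.*

**Corollary 3.4.** *Let $\phi$ be regular and invariant under permutations of the classes. From the uniform start, $\mathrm{err}_t=O(1/t)$ and $\mathrm{gap}_t=O(1/t^2)$ on every input. Both orders are attained by such a generator with three classes and two instances.*

## 4. Convergence Analysis

The analysis uses one identity repeatedly. For a $C^3$ function $f$, put
$$N_f(p,v)=\langle v,\nabla^2f(p)v\rangle .$$
Differentiating twice gives
$$\begin{aligned}\frac{d^2}{d\tau^2}\Big|_{\tau=0}d_f(p+\tau v,q+\tau v')&=N_f(p,v)-N_f(q,v')-D^3f(q)[v',v',p-q]-2\langle\nabla^2f(q)v',v-v'\rangle\\&=d_{N_f}\big((p,v),(q,v')\big).\end{aligned}\tag{5}$$
Thus the curvature of a Bregman divergence is again a Bregman divergence. When $v=0$, the identity needs no smoothness at $p$, provided that we read $N_f(p,0)=0$.

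**Lemma 4.1.** *Let $\phi$ be regular. Then $N_\phi$ is convex on $\Delta^\circ\times T$, and*
$$N_\phi(\tau p+(1-\tau)x,\ \tau v)\le\tau N_\phi(p,v)\qquad(p\in\Delta^\circ,\ x\in\Delta,\ 0<\tau\le1).\tag{6}$$
*Also $\nabla^2\phi\succeq\kappa I$ on $\Delta^\circ$, and (b)–(f) hold on $\Delta\times\Delta$.*

**Lemma 4.2.** *Let $\phi$ be regular, let the input be connected, and let the initial left copies lie in $\Delta^\circ$.*

1. *The iterates stay in $\Delta^\circ$ and converge to a minimizer $y^*$. The sequence $\mathrm{gap}_t$ is nonincreasing and is $o(1/t)$. With $V_t=\sum_iw_id_\phi(l_i^*,l_i^t)$,*
$$\mathrm{gap}_{t+1}\le V_t-V_{t+1}.\tag{7}$$
2. *At any minimizer, each class is either positive in all $2n$ copies or zero in all of them. Voted classes are positive.*

The proofs are in Appendix A. The restriction of a regular generator to a face of $\Delta$ is again regular, so both lemmas also apply on faces.

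## 5. Analysis of Rate of Convergence

### 5.1 Hessian Calculation

By (5), the Hessian of $J$ is a sum of Bregman divergences of the single convex function $N_\phi$. If the sum vanishes, connectivity forces all the points involved to share a tangent plane.

We need this fact in two settings. Let $F=\{p\in\Delta:p_k=0\}$, with relative interior $F^\circ$, and let $T_+=\{v\in T:v_k\ge0\}$. A direction $\delta$ has components $v_i$ for the left copies and $v_j'$ for the right copies.

**Lemma 5.1.** *Let $(U,T_0)$ be $(\Delta^\circ,T)$ or $(F^\circ,T_+)$. Let $f$ be finite on $\Delta$ and $C^3$ near $U$, with $N_f$ convex on $U\times T_0$. Suppose that the input is connected and that all $\pi_j$ lie in $\overline U$. Then*
$$\nabla^2J_f(y)[\delta,\delta]\ge0\qquad(y\in U^{2n},\ \delta\in T_0^{2n}).$$
*Suppose that equality holds and that all components of $\delta$ lie in the interior of $T_0$. Then there is an affine function*
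$$L(p,v)=2\langle\xi,v\rangle-A(p)$$
*such that $L\le N_f$ on $U\times T_0$, $A\ge0$ on $\overline U$, and $A(\bar\pi)=0$. At each of the points $(p,v)=(l_i,v_i)$ and $(r_j,v_j')$,*
$$\nabla^2f(p)v=\xi,\qquad N_f(p,v)=L(p,v)=A(p).$$

*Proof.* Let $L_j$ be the tangent plane of $N_f|_{U\times T_0}$ at $(r_j,v_j')$. By (5),
$$\nabla^2J_f(y)[\delta,\delta]=-\sum_jL_j(\pi_j,0)+\sum_{i,j}w_{ij}\,(N_f-L_j)(l_i,v_i).$$
Convexity gives $L_j\le N_f$. Hence $L_j(p,0)\le0$ on $U$, and by continuity on $\overline U$. Every term is therefore nonnegative.

Suppose that all terms vanish. If $w_{ij}>0$, then $N_f-L_j$ has a minimum at the relatively interior point $(l_i,v_i)$, so $L_j$ is also the tangent plane there. The graph is connected and $w_{ii}>0$, so all the $L_j$ equal one function $L$. Since $L(\pi_j,0)=0$ for every $j$, we have $A(\bar\pi)=0$.

At a point of tangency, differentiation in $v$ gives $\nabla^2f(p)v=\xi$. There $N_f=L=2N_f-A(p)$, so $N_f=A(p)$. ∎

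**Lemma 5.2.** *Let $\phi$ be regular and the input connected. If $m=0$, then $\nabla^2J$ is positive definite throughout $(\Delta^\circ)^{2n}$. If $m=1$, it is positive definite at any minimizer that lies in $(\Delta^\circ)^{2n}$.*

*Proof for $m=0$.* Apply Lemma 5.1 to a null direction. The affine function $A$ is nonnegative on $\Delta$ and vanishes at the interior point $\bar\pi$, so $A\equiv0$. Hence $N_\phi(l_i,v_i)=N_\phi(r_j,v_j')=0$, and $\delta=0$. ∎

The case $m=1$ is proved in Appendix B, together with the following boundary version.

**Lemma 5.3.** *Let $\phi$ be regular, let the input be connected, and let $m=1$. If class $k$ is zero at a minimizer $y^*$, then*
$$J(y)-J(y^*)\ge\kappa|y-y^*|^2$$
*for all feasible $y$ near $y^*$.*

Both proofs rest on the same observation. The right update shrinks a missing class, so that class can persist only if the left update restores its mass. A direction of zero curvature would force the left update to restore nothing.

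For the boundary case, write $\phi(p)=\mu p_k\log p_k+\tilde\phi(p)$, where $\mu>0$ collects the forms in (3) that are multiples of $p_k$. The other forms are positive on $F^\circ$, so $\tilde\phi$ is $C^3$ near $F^\circ$. With $a_i=l_{ik}$ and $b_j=r_{jk}$,
$$J=\mu K(a,b)+J_{\tilde\phi},\qquad K(a,b)=\sum_jb_j+\sum_{i,j}w_{ij}\,\mathrm{kl}(a_i,b_j).\tag{8}$$
The function $K$ is convex, lower semicontinuous and positively homogeneous. The directional derivative of $J$ at a point $y\in(F^\circ)^{2n}$ is therefore
$$\Phi(\delta)=\mu K(a,b)+\langle\nabla J_{\tilde\phi}(y),\delta\rangle,\qquad\delta\in T_+^{2n},\tag{9}$$
where now $a_i=v_{ik}$ and $b_j=v_{jk}'$.

### 5.2 Proof of Theorem 3.2

The $o(1/t)$ bound is in Lemma 4.2. Let $m\le1$.

*Interior limit.* Suppose that $y^*$ is interior, as it must be when $m=0$. By implicit differentiation, the map $l^t\mapsto l^{t+1}$ has Jacobian $J_{ll}^{-1}J_{lr}J_{rr}^{-1}J_{rl}$ at $l^*$, where the factors are blocks of $\nabla^2J(y^*)$. This matrix is self-adjoint for the inner product defined by $J_{ll}$. By Lemma 5.2 and the Schur complement criterion, its eigenvalues lie in $[0,1)$.

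The map is thus a local contraction in the associated norm $\|\cdot\|$. Since $r^{t+1}$ is an affine function of $l^t$, the full iterates converge q-linearly in the norm $\|l\|+\eta|r|$ for small $\eta>0$. As $J$ is smooth near $y^*$, the gap also decays geometrically.

*Boundary limit.* Now $m=1$ and class $k$ is zero at $y^*$. Since $d_\phi(l_i^*,p)=\mu p_k+d_{\tilde\phi}(l_i^*,p)$, we have $V_t\le C\,\mathrm{err}_t$ for large $t$. Lemma 5.3 and (7) give
$$V_t-V_{t+1}\ge\kappa V_{t+1}^2 .$$
If $V_{t+1}\ge V_t/2$, then $1/V_{t+1}-1/V_t\ge\kappa/2$. Otherwise this difference is at least $1/V_t\ge1/V_0$. Hence $V_t=O(1/t)$.

Summing (7) gives $t\,\mathrm{gap}_{2t}\le V_t$, so $\mathrm{gap}_t=O(1/t^2)$. Lemma 5.3 then gives $\mathrm{err}_t=O(1/t)$. ∎

## 6. Slowly Converging Examples

### 6.1 One Missing Class

Fix a connected input with $m\ge1$ whose $\pi_j$ are not all equal. We use regular generators of the form $\phi(p)=\sum_cf_c(p_c)$. Each $f_c$ is a positive multiple of $x\log x$ plus a smooth function, and $f_c''>0$. The multiple for class $k$ is $\mu$. The left update reads
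$$f_c'(l_{ic}^t)=\sum_jP_{ij}f_c'(r_{jc}^t)+\nu_i^t,\tag{10}$$
where the multiplier $\nu_i^t$ does not depend on $c$.

Let $y^\circ$ minimize $J$ over the face spanned by the voted classes. By Lemmas 4.2 and 5.2 on that face, $y^\circ$ is unique and positive on the voted classes. It is a fixed point of the iteration on the face. Let $\nu_i^\circ$ be its multipliers.

Consider moving mass from the voted classes into class $k$. At $y^\circ$, the gradient of $J_{\tilde\phi}$ in $r_j$ is
$$\nabla^2\tilde\phi(r_j^\circ)\Big[(1+w_j)r_j^\circ-\pi_j-\sum_iw_{ij}l_i^\circ\Big]=0 .$$
By (10), its derivative in $l_i$ along $v_i$ is $-w_i\nu_i^\circ v_{ik}$. So, on the face spanned by the voted classes and class $k$, formula (9) becomes
$$\Phi(a,b)=\mu K(a,b)-\sum_iw_i\nu_i^\circ a_i.\tag{11}$$
A positive pair $(\hat a,\hat b)$ is stationary for $\Phi$ exactly when
$$(1+w_j)\hat b_j=\sum_iw_{ij}\hat a_i,\qquad \mu\sum_jP_{ij}\log\frac{\hat a_i}{\hat b_j}=\nu_i^\circ.\tag{12}$$
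These equations say that, to first order, the left update restores exactly what the right update removes.

**Lemma 6.1.** *If $m=1$ and (12) has a positive solution, then $y^\circ$ is the unique minimizer, $\mathrm{err}_t=\Theta(1/t)$ and $\mathrm{gap}_t=\Theta(1/t^2)$.*

**Lemma 6.2.** *Let $f_c(x)=x\log x+x^2$ for the voted classes and $f_k(x)=\mu x\log x$. There is $\mu^*\in(0,\infty)$, depending only on the input, such that (12) has a positive solution when $\mu=\mu^*$. For $0<\mu<\mu^*$, the point $y^\circ$ does not minimize $J$.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 3.3(1).* Take the generator of Lemma 6.2 with $\mu=\mu^*$. Its divergence is a sum of kl terms and squares, so it is regular. The voted coordinates determine a point of $\Delta$, so the squares give (a). Lemma 4.1 gives (b)–(f), and Lemma 6.1 gives uniqueness and the rates. ∎

### 6.2 Pedagogical Example

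Take three classes and two instances, with
$$\pi_1=(1,0,0),\qquad\pi_2=(0,1,0),\qquad s_{12}=1,\qquad s_{11}=s_{22}=0,\qquad\alpha=\lambda=\tfrac12 .$$
Then all $w_{ij}=\frac12$. If $f_1=f_2=f$, symmetry gives $l_i^\circ=(\frac12,\frac12,0)$ and $r_1^\circ=(\frac34,\frac14,0)$. The pair $\hat a_i=1$, $\hat b_j=\frac12$ solves (12) when
$$\mu\log2=f'(\tfrac12)-\tfrac12f'(\tfrac34)-\tfrac12f'(\tfrac14).$$
Lemma 6.1 therefore gives $\mathrm{err}_t=\Theta(1/t)$ and $\mathrm{gap}_t=\Theta(1/t^2)$ for both of the following divergences:

- the class-weighted KL divergence $\mathrm{kl}(p_1,q_1)+\mathrm{kl}(p_2,q_2)+\mu\,\mathrm{kl}(p_3,q_3)$, with $\mu=\log(4/3)/\log4$;
- the permutation-invariant divergence $\sum_c[\mu\,\mathrm{kl}(p_c,q_c)+\mathrm{kl}(1+p_c,1+q_c)]$, with $\mu=\log(36/35)/\log3$.

*Proof of Corollary 3.4.* The second divergence attains both orders. For the upper bounds, consider one component. By Theorem 3.2 we may assume $m\ge2$. By symmetry and uniqueness of the updates, the missing coordinates of each copy stay equal to one another. The points of $\Delta$ with this property form a simplex on which $\phi$ is regular and only one class is missing. The iterates are those of OAC³ on this smaller simplex, from an interior start. Their limit also minimizes the full problem, by Lemma 4.2. Theorem 3.2(2) now applies. ∎

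### 6.3 Two or More Missing Classes

For $\mu<\mu^*$, the optimum gives positive mass to a missing class. With two such classes, we can make one of them very slightly more expensive than the other. All the mass must then leave the more expensive class, but it does so slowly.

Let $\chi$ be smooth near $[0,1]$, with $\chi(0)=\chi'(0)=0$ and $\chi''>0$ on $(0,1]$. Suppose that
$$g(x)=\frac{x}{1+x\chi''(x)}$$
is strictly concave on $[0,1]$. Fix any $\mu\in(0,\mu^*)$ and put
$$\phi(p)=\sum_{c\text{ voted}}(p_c\log p_c+p_c^2)+\mu\sum_{c\text{ missing}}p_c\log p_c+\mu\sum_{\substack{c\text{ missing}\\c\ne k}}\chi(p_c).\tag{13}$$

**Lemma 6.3.** *Let $m\ge2$. The generator (13) is regular and satisfies (a)–(f), and $J$ has a unique minimizer. There is $\kappa\in(0,1)$ such that, for all large $t$ and all $x\in(0,1]$ with $t\chi'(x)\le1$,*
$$\mathrm{err}_t\ge\kappa x,\qquad \mathrm{gap}_t\ge\mu\int_0^{\kappa x}z\chi''(z)\,dz.$$

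Appendix C proves this lemma and chooses $\chi$ to obtain parts 2 and 3 of Theorem 3.3. Unlike the example with one missing class, this one needs no exact tuning. The function $\chi$ does not depend on the input, so one generator is slow on all inputs with the same missing classes and with $\mu^*>\mu$.

### 6.4 The Role of Smoothness

Theorem 3.2(1) fails if $C^3$ is replaced by $C^2$ in Definition 3.1. Take two classes, write $x=p_1$, and define
$$\phi'(x)=\begin{cases}\frac23\log\frac{3x}2,&x\le\frac23,\\[2pt]-\frac13\log\big(3(1-x)\big),&x\ge\frac23.\end{cases}$$
This generator has the form (3) with $\phi_0\in C^2$. The function $1/\phi''=\min\{3x/2,\,3(1-x)\}$ is concave, so $d_\phi$ is jointly convex. Indeed, $N_\phi$ is convex and
$$d_\phi(p,q)=\int_0^1(1-\tau)\,N_\phi\big(q+\tau(p-q),\,p-q\big)\,d\tau .$$

Take three instances with votes $x=1,1,0$ and all $w_{ij}=\frac13$. No class is missing. If the common left value is $x\in[\frac12,\frac23)$, the right values are $\frac{1+x}2,\frac{1+x}2,\frac x2$. In terms of $z=1-\frac32x$, the updates (2) give
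$$1-z_{t+1}=\Big(\frac{1-z_t}{1+2z_t}\Big)^{1/3},\qquad z_0=\tfrac14 .$$
Since $(1-z)^2(1+2z)<1$ on $(0,1)$, the sequence decreases to $0$. As $z_{t+1}=z_t-z_t^2+O(z_t^3)$, we get $z_t\sim1/t$.

## 7. Concluding Remarks

Assumptions (a)–(f) imply no rate of convergence for the iterates of OAC³, even with two instances and four classes. For regular divergences, the number of missing classes in a component determines the worst case. The linear rate can always be secured by deleting the missing classes from each component or by smoothing the classifier outputs, although either step may change the minimizer.

The bounds are asymptotic for a fixed input. They concern regular divergences on the simplex, and the lower bounds do not say that the unweighted KL divergence is slow. The exact worst case for less smooth generators with no missing class remains open.

## Appendix A. Proofs for Convergence

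**Proof of Lemma 4.1.** By (5) and joint convexity, $N_\phi$ lies above its tangent planes, so it is convex. Since $N_\phi(x,0)=0$, inequality (6) follows for $x\in\Delta^\circ$, and by continuity for $x\in\Delta$. Also $N_\phi\ge0$, because $d_\phi(\cdot,q)$ is convex.

Suppose that $N_\phi(u,v)=0$. Every $q\in\Delta^\circ$ has the form $\tau u+(1-\tau)x$ with $\tau>0$, so (6) gives $N_\phi(q,v)=0$ for all $q$. But (3) gives $N_\phi(q,v)\ge\kappa v_c^2/q_c-C|v|^2$ for every $c$, so $v=0$.

Next, for any $p\in\Delta^\circ$ we can write $u=\frac1kp+(1-\frac1k)x$ with $x\in\Delta$. Then (6) gives $N_\phi(p,v)\ge N_\phi(u,v)/k$. Hence $\nabla^2\phi\succeq\kappa I$.

By (4), $d_\phi(p,q)$ is the limit of $d_\phi((1-\tau)p+\tau u,(1-\tau)q+\tau u)$ as $\tau\downarrow0$. So joint convexity and the bound $d_\phi(p,q)\ge\frac\kappa2|p-q|^2$ extend to $\Delta\times\Delta$. This gives (b) and (e). Property (c) holds because $\Delta$ is bounded, and (d) and (f) hold term by term in (4). ∎

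**Proof of Lemma 4.2.** (1) The slope of $\phi$ from any boundary point toward $u$ is $-\infty$, so the left update has a unique solution, and it is interior. The right update is a weighted mean [Banerjee et al. 2005], which is interior because $w_{jj}>0$. Both updates are exact block minimizations, so $J(y^t)$ is nonincreasing.

For any feasible $y=(l,r)$, put $V_t(l)=\sum_iw_id_\phi(l_i,l_i^t)$. As a function of $l$, the value $J(l,r^{t+1})$ is $\sum_iw_i\phi(l_i)$ plus an affine function. Expanding it at $l^{t+1}$ and at $l^t$ gives
$$J(y^{t+1})+V_{t+1}(l)=J(l^t,r^{t+1})+\langle\nabla_lJ(l^t,r^{t+1}),l-l^t\rangle+V_t(l).$$
The right side is at most $J(y)+V_t(l)$, by joint convexity and $\nabla_rJ(l^t,r^{t+1})=0$.

Minimizers exist by lower semicontinuity and compactness, and we have just shown (7) for each of them. The gaps are therefore summable and nonincreasing, hence $o(1/t)$.

Any cluster point $y^*$ of the iterates is a minimizer. For this point, $V_t(l^*)$ is nonincreasing and tends to zero along a subsequence, by (f). So $l^t\to l^*$ by (e), and $r^t\to r^*$ by (2).

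(2) Let $y$ be a minimizer and let $w_{ij}>0$. If $r_{jc}=0$, finiteness of $J$ forces $l_{ic}=0$.

Suppose instead that $l_{ic}=0<r_{jc}$, and move every copy a fraction $\tau$ of the way to $u$. The term $\mathrm{kl}(l_{ic},r_{jc})$, which has positive weight in $J$, changes by $\frac\tau k\log\tau+O(\tau)$. Every other kl term increases by at most $O(\tau)$, by convexity, and the smooth terms change by $O(\tau)$. So $J$ decreases for small $\tau$, a contradiction.

Thus $l_{ic}=0$ exactly when $r_{jc}=0$. Connectivity and $w_{ii}>0$ give the dichotomy. Finally, $\pi_{jc}>0$ forces $r_{jc}>0$. ∎

## Appendix B. Proofs for Analysis of Rate of Convergence

In this appendix $m=1$, so $\bar\pi\in F^\circ$.

**Proof of Lemma 5.2 for $m=1$.** Suppose that $\delta\ne0$ is a null direction at an interior minimizer $(l,r)$. Take $L$, $A$ and $\xi$ from Lemma 5.1. Since $\nabla^2\phi$ is invertible, $\xi\ne0$. Since $A\ge0$ and $A(\bar\pi)=0$, the function $A$ vanishes on $F$.

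*Step 1: $\xi$ is normal to $F$.* If $v_k=0$, then $N_\phi(p,v)=N_{\tilde\phi}(p,v)\le C|v|^2$ for $p$ near $\bar\pi$. Letting $p\to\bar\pi$ in $L\le N_\phi$ gives $2\langle\xi,v\rangle\le C|v|^2$ for all such $v$, so $\langle\xi,v\rangle=0$. Hence $\langle\xi,v\rangle=\beta v_k$ on $T$, for some $\beta\ne0$.

*Step 2: the contact set.* The set
$$\mathcal Z=\{(p,v)\in\Delta^\circ\times T:\ N_\phi(p,v)=L(p,v)\}$$
is convex, and $\nabla^2\phi(p)v=\xi$ on it. Let $(p,v)\in\mathcal Z$, $x\in F$ and $0<\tau\le1$. By (6) and $L(x,0)=0$, the point $(\tau p+(1-\tau)x,\tau v)$ also lies in $\mathcal Z$.

Take two members $(p,v)$ and $(p',v')$ of $\mathcal Z$. For small $\eta>0$, put $\tau=\eta/p_k$ and $\tau'=\eta/p_k'$, and define $x'$ by
$$\tau p+(1-\tau)\bar\pi=\tau'p'+(1-\tau')x'.$$
Then $x_k'=0$ and $x'$ is close to $\bar\pi$, so $x'\in F$. The Hessian at this common point maps both $\tau v$ and $\tau'v'$ to $\xi$. Therefore $v/p_k=v'/p_k'$. Call this common vector $\bar v$.

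*Step 3: the left update restores nothing.* The projection of $\mathcal Z$ to $\Delta^\circ$ is convex and contains all $l_i$ and $r_j$. On it, $\nabla^2\phi(p)\bar v=\xi/p_k$. So the function
$$\langle\bar v,\nabla\phi(p)\rangle-\beta\log p_k$$
has zero gradient at each point of this set, and is constant there.

An interior minimizer is a fixed point of (2). Pairing the left update with $\bar v$ gives $\log l_{ik}=\sum_jP_{ij}\log r_{jk}$, so $\max_il_{ik}\le\max_jr_{jk}$. But $\pi_{jk}=0$, so the right update gives $\max_jr_{jk}<\max_il_{ik}$. This is a contradiction. ∎

**Proof of Lemma 5.3.** By Lemma 4.2, all copies of $y^*$ lie in $F^\circ$.

*Step 1: $N_{\tilde\phi}$ is convex on $F^\circ\times T_+$.* Let $p,q\in F^\circ$ and $v_k,v_k'>0$. For small $\tau>0$,
$$d_\phi(p+\tau v,q+\tau v')=\mu\tau\,\mathrm{kl}(v_k,v_k')+d_{\tilde\phi}(p+\tau v,q+\tau v').$$
The left side is convex in $\tau$, and the first term on the right is linear. By (5), $d_{N_{\tilde\phi}}((p,v),(q,v'))\ge0$. This extends to $v,v'\in T_+$ by continuity, which proves the claim.

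*Step 2: reduction to a single direction.* Put $Q(\delta)=\nabla^2J_{\tilde\phi}(y^*)[\delta,\delta]$, and let $\Phi$ be given by (9) at $y^*$. By (8),
$$J(y^*+\delta)-J(y^*)=\Phi(\delta)+\tfrac12Q(\delta)+o(|\delta|^2),\qquad\delta\in T_+^{2n}.$$
Here $\Phi\ge0$ by minimality, and $Q\ge0$ by Lemma 5.1. These functions are lower semicontinuous and homogeneous of degrees one and two. By compactness of the unit sphere, it suffices to show that they have no common zero $\delta\ne0$.

Suppose that $\delta$ is one. It minimizes $\Phi$, which is a sum of kl terms and a linear function. Apply the argument of Lemma 4.2(2), moving $\delta$ toward a direction whose $k$th coordinates are all positive. It shows that the $k$th coordinates of $\delta$ are either all zero or all positive.

If they are all zero, then $\delta$ is a null direction for the problem restricted to $F$. No class is missing in that problem, so this contradicts Lemma 5.2.

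*Step 3: all $k$th coordinates are positive.* Apply Lemma 5.1 to $\tilde\phi$ on $F^\circ\times T_+$. Since $\bar\pi\in F^\circ$, we have $A\equiv0$ on $F$. Thus $2\langle\xi,v\rangle\le N_{\tilde\phi}(p,v)$, and scaling $v$ to zero gives $\langle\xi,v\rangle\le0$ on $T_+$. On the other hand,
$$\langle\xi,v_i\rangle=N_{\tilde\phi}(l_i^*,v_i)=A(l_i^*)=0,$$
and $v_i$ is interior to $T_+$. Hence $\xi=0$ and $L=0$.

It follows that $N_{\tilde\phi}\ge0$ on $F^\circ\times T_+$. Since $N_{\tilde\phi}$ is even in $v$, we get $\nabla^2\tilde\phi\succeq0$ on $F^\circ$.

Let $(p,v)$ be one of the pairs $(l_i^*,v_i)$ or $(r_j^*,v_j')$. Any $q\in F^\circ$ can be written as $\tau p+(1-\tau)x$ with $x\in F^\circ$ and $\tau>0$. Step 1 gives
$$\tau^2N_{\tilde\phi}(q,v)\le\tau N_{\tilde\phi}(p,v)=0 .$$
So $\nabla^2\tilde\phi(q)v=0$ for all $q\in F^\circ$, and $\langle\nabla\tilde\phi,v\rangle$ is constant on $F^\circ$.

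The derivative of $d_{\tilde\phi}(l_i,r_j)$ along $\delta$ is therefore
$$\langle\nabla\tilde\phi(l_i^*)-\nabla\tilde\phi(r_j^*),v_i\rangle+\langle\nabla^2\tilde\phi(r_j^*)v_j',\,r_j^*-l_i^*\rangle=0 .$$
The derivative of $d_{\tilde\phi}(\pi_j,r_j)$ vanishes in the same way. By (9), $\Phi(\delta)=\mu K(a,b)\ge\mu\sum_jb_j>0$, a contradiction. ∎

## Appendix C. Proofs for the Lower Bounds

**Proof of Lemma 6.1.** The function (11) is convex and positively homogeneous, and it has a stationary point. So it is nonnegative, and $y^\circ$ minimizes the convex function $J$. Lemma 5.3 and convexity show that this minimizer is unique. By Theorem 3.2 and Lemma 5.3, it remains only to prove $\mathrm{err}_t=\Omega(1/t)$.

Put $z_i^t=l_{ik}^t/\hat a_i$, and let $\underline z_t$ and $\overline z_t$ be its minimum and maximum over $i$. By (12), the matrix $R_{jh}=w_{hj}\hat a_h/((1+w_j)\hat b_j)$ is stochastic. Equation (10) for a voted class gives $\nu_i^t-\nu_i^\circ=O(\mathrm{err}_t)$. Equation (10) for class $k$, together with (12), then gives
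$$\log z_i^{t+1}=\sum_jP_{ij}\log\sum_hR_{jh}z_h^t+O(\mathrm{err}_{t+1}).\tag{14}$$
In particular,
$$\underline z_{t+1}\ge\underline z_t\,e^{-C\,\mathrm{err}_{t+1}},\qquad\overline z_{t+1}\le C\overline z_t.\tag{15}$$

*Step 1: $\overline z_t\le C\underline z_t$.* Fix $t$. For $0\le s\le n$, all $z_i^{t+s}$ lie in $[\underline z_t/C,\,C\overline z_t]$. Let $\theta=\min_iP_{ii}>0$ and suppose that $w_{ih}>0$. In the summand $j=i$ of (14), keep only the term $h$ of the inner sum. This gives
$$\log(z_i^{t+s+1}/\underline z_t)\ge\theta\log(z_h^{t+s}/\underline z_t)-C .$$
Any two instances are joined by a walk of length $n$, since loops are allowed. Hence
$$\log(\underline z_{t+n}/\underline z_t)\ge\theta^n\log(\overline z_t/\underline z_t)-C,$$
and so
$$\log(\overline z_{t+n}/\underline z_{t+n})\le(1-\theta^n)\log(\overline z_t/\underline z_t)+C .$$
The ratio is therefore bounded.

*Step 2: $\mathrm{err}_{t+1}\le C\underline z_t$.* Obtain $\bar l^t$ from $l^t$ by moving the mass of class $k$ to class 1. Let $\mathcal T$ denote one pass of the algorithm on $F$.

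The vector $r^{t+1}$ differs by $O(\underline z_t)$ from the right update of $\bar l^t$. The voted coordinates of $l_i^{t+1}$ are determined by (10) and by their sum, which is $1-O(\underline z_t)$. Since $f_c''>0$, they depend smoothly on these data near the limit. Thus
$$\bar l^{t+1}=\mathcal T(\bar l^t)+O(\underline z_t).$$

By Section 5.2, $\mathcal T$ is a local contraction at $l^\circ$. In its contraction norm, $E_t=\|\bar l^t-l^\circ\|$ satisfies $E_{t+1}\le\rho E_t+C\underline z_t$ for large $t$, with $\rho<1$. By (15), $\liminf\underline z_{t+1}/\underline z_t\ge1$. It follows that $E_t/\underline z_t$ is bounded. With Step 1 and (2), this proves the claim.

Now (15) gives $\underline z_{t+1}\ge\underline z_te^{-C\underline z_t}$. Hence $1/\underline z_{t+1}\le1/\underline z_t+C$, and $\underline z_t=\Omega(1/t)$. Since $l_{ik}^\circ=0$, we get $\mathrm{err}_t=\Omega(1/t)$. ∎

**Proof of Lemma 6.2.** Neither $y^\circ$ nor $\nu^\circ$ depends on $\mu$. For the voted classes, $f_c'$ is increasing and strictly concave.

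Suppose that $\nu_i^\circ\le0$. By (10) and Jensen's inequality, $l_{ic}^\circ\le\sum_jP_{ij}r_{jc}^\circ$ for every voted $c$. Both sides sum to one, so equality holds throughout. This forces $\nu_i^\circ=0$, and $r_j^\circ=l_i^\circ$ whenever $w_{ij}>0$.

Thus all $\nu_i^\circ$ are nonnegative. If all were zero, all copies would coincide, and (2) would make all $\pi_j$ equal. So some $\nu_i^\circ$ is positive.

Define
$$\mu^*=\max\Big\{\frac{\sum_iw_i\nu_i^\circ a_i}{K(a,b)}:\ a,b\ge0,\ |(a,b)|=1\Big\}.$$
On this compact set, $K$ is lower semicontinuous with values in $(0,\infty]$. The maximum is therefore attained and finite. Constant vectors $a=b$ show that it is positive.

For $\mu<\mu^*$, the directional derivative (11) takes a negative value, so $y^\circ$ is not a minimizer. For $\mu=\mu^*$, it is nonnegative and has a nonzero root. That root is positive, by the argument of Lemma 4.2(2). It is thus an interior minimum of $\Phi$ and satisfies (12). ∎

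**Proof of Lemma 6.3.** *Properties of the divergence.* For a missing class $c\ne k$, we have $f_c''=\mu/g$. Since $g$ is concave, $v^2/g(x)$ is jointly convex in $(x,v)$. The integral formula of Section 6.4 then shows that $d_{f_c}$ is jointly convex. The other terms are kl terms and squares, so $\phi$ is regular and (b)–(f) hold.

For such a class, with $p\in[0,1]$ and $q\in(0,1)$, strict concavity of $g$ gives
$$\partial_q^2d_{f_c}(p,q)=\mu\,\frac{g(q)+g'(q)(p-q)}{g(q)^2}>0 .$$
So every coordinate other than $k$ contributes a strictly convex function of the second argument. These coordinates determine a point of $\Delta$. Strict convexity in the first argument follows from Lemma 4.1, so (a) holds.

*The minimizer.* Let $\mathcal My$ be obtained from $y$ by moving all the mass of the missing classes to class $k$. The function kl is subadditive (the log-sum inequality), and $d_\chi\ge0$. So for every instance $j$ and every missing class $c\ne k$,
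$$J(y)\ge J(\mathcal My)+\mu\,d_\chi(0,r_{jc})\ge\min J+\mu\int_0^{r_{jc}}z\chi''(z)\,dz.\tag{16}$$
By Lemma 4.2(2), these classes vanish at every minimizer. Class $k$ cannot vanish too, since $y^\circ$ is not a minimizer. So class $k$ is positive in every copy. Lemma 5.2, on the face spanned by the voted classes and class $k$, shows that the minimizer is unique.

*The iterates.* Fix a missing class $c\ne k$ and put $\rho_t=\min_il_{ic}^t/l_{ik}^t$, so that $\rho_0=1$. Both classes are missing, so (2) gives $r_{jc}^{t+1}/r_{jk}^{t+1}\ge\rho_t$ for all $j$. Subtract (10) for class $k$ from (10) for class $c$. The multiplier cancels, and since $\chi'\ge0$,
$$\log\frac{l_{ic}^{t+1}}{l_{ik}^{t+1}}+\chi'(l_{ic}^{t+1})\ge\log\rho_t .$$
At an index attaining $\rho_{t+1}$, we have $l_{ic}^{t+1}\le\rho_{t+1}$. So for any $x\in(0,1]$, either $\rho_{t+1}\ge x$ or $\rho_{t+1}\ge\rho_te^{-\chi'(x)}$. By induction,
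$$\rho_t\ge x\,e^{-t\chi'(x)} .$$

If $t\chi'(x)\le1$, it follows that $r_{jc}^t\ge\rho_{t-1}r_{jk}^t\ge x\,r_{jk}^t/e$. Since $r_{jk}^t\to r_{jk}^*>0$, this is at least $\kappa x$ for all large $t$. The first bound of the lemma follows from $r_{jc}^*=0$, and the second from (16). ∎

**Proof of Theorem 3.3(3).** Take $\chi(x)=x^{M+1}/(M(M+1))$. Then $g(x)=x/(1+x^M)$, and
$$g''(x)=\frac{Mx^{M-1}\big[(M-1)x^M-(M+1)\big]}{(1+x^M)^3}<0\qquad(0<x\le1).$$
Apply Lemma 6.3 with $x=t^{-1/M}$. ∎

**Proof of Theorem 3.3(2).** Put $x_1=\frac14$ and $x_{s+1}=x_s^4$. Choose integers $t_1<t_2<\cdots$ such that
$$t_s\ge e^{1/x_s},\qquad \varepsilon_t\le x_{s+1}^2\ \text{ for all }t\ge t_s .$$

Define a nondecreasing function $\omega$ that equals $0$ on $(-\infty,0]$, equals $1/t_s$ on $[x_s^3,x_s]$, and equals $1/t_1$ beyond $x_1$. On each interval $[x_{s+1},x_s^3]$, interpolate by a rescaled copy of one fixed smooth step. The $j$th derivative there is $O_j(x_s^{-3j}e^{-1/x_s})$, which tends to zero as $s\to\infty$. So $\omega$ is $C^\infty$, and all its derivatives vanish at $0$.

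Let $\gamma''=\omega$ with $\gamma(0)=\gamma'(0)=0$. On $[0,1]$ we have $\gamma(x)\le x^2\omega(x)/2\le x/2$. Define $\chi$ by $\chi=0$ on $(-\infty,0]$, $\chi'(0)=0$, and
$$\chi''(x)=\frac{\gamma(x)}{x\,(x-\gamma(x))}\qquad(x>0).$$
Since $\gamma$ vanishes to infinite order at $0$, the function $\chi$ is smooth near $[0,1]$. The associated $g(x)=x-\gamma(x)$ is strictly concave. Moreover,
$$\gamma(x)/x^2\le\chi''(x)\le\omega(x),\qquad\chi'(x)\le\omega(x)\qquad(0<x\le1).$$

Let $s$ be large and let $t_{s-1}\le t\le t_s$. Then $t\chi'(x_s)\le1$ and $\kappa x_s\ge x_s^2$. Lemma 6.3 gives
$$\mathrm{err}_t\ge x_s^2\ge\varepsilon_t .$$

For $z\in[x_s^2/2,\,x_s^2]$, the function $\omega$ equals $1/t_s$ on $[z/2,z]$. Hence $\gamma(z)\ge z^2/(8t_s)$ and $\chi''(z)\ge1/(8t_s)$. For all large $s$, Lemma 6.3 now gives
$$\mathrm{gap}_{t_s}\ge\frac{3\mu\,x_s^4}{64\,t_s}\ge\frac{x_s^8}{t_s}\ge\frac{\varepsilon_{t_s}}{t_s}.\qquad\blacksquare$$
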